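# Learning-Augmented Online Portfolio Selection: A Short Proof of the Optimal Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Zhao and Zomaya showed that, among portfolio policies that never fall below the geometric mean of the market, a greedy rule earns the most under perfect predictions on every return sequence. We give a short, self-contained proof of their full theorem, using the AM-GM inequality and two observations. First, a robust policy must also withstand the *reflection* of the true return, and this caps its gain at exactly the greedy gain. Second, the greedy wealth is unchanged when each period's returns are *sorted*, so its lower bound follows from a comparison with buy-and-hold. The proof needs no characterization of robust policies, no KKT system and no inductive invariant for the lower bound. We also shorten the proof of their impossibility theorem under transaction costs.

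## 1 Introduction

In online portfolio selection (OPS), an investor repeatedly divides wealth among $m$ assets and only then learns how they performed. In the learning-augmented version, a forecast of unknown quality precedes each decision. Zhang, Zhao and Zomaya [1] require wealth to stay above the geometric mean (GM) of the market whatever the forecasts say. They compute the largest wealth that accurate forecasts can then deliver, and show that a greedy policy, $\mathrm{MOP}_{\mathrm{GM}}$, attains it. Their proof passes through a description of all robust policies, a convex program and a tailored induction. This suggests a question:

*What is the simplest reason that no robust policy can beat the greedy one?*

Our answer is a pairing. Whatever portfolio is held, its gains on the returns $\mathbf x$ and $\mu\mathbf 1-\mathbf x$ add up to $\mu$. An online policy cannot tell which of the two will occur. The floor that it must guarantee on the second is therefore a ceiling on the first.

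**Related work.** The GM benchmark is the value line index of Cover [2]. The algorithm and both theorems below are due to [1], which contains the only earlier proofs that we know. We keep several of its elementary steps: the AM-GM proof of robustness, affine invariance, padding by all-one returns, and induction on prefixes. The idea of splitting a trade in Section 4 also comes from [1]. Matching holdings to assets by rank is the idea behind the same authors' RAM portfolio [3], which already earns a $1/m$ fraction of the offline optimum. Our sorted comparator expresses that idea.

The one-period problem maximizes a linear function over a reverse-KL ball, and its solution is known in other fields. Filippi, Cappé and Garivier [4] derive the optimizer from the Lagrangian, and a dual formula for the value appears in distributionally robust optimization [5]. Our reflected return is that dual certificate, read as a move available to the market.

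More broadly, acting greedily while guarding against the worst continuation is the threat-based principle of El-Yaniv et al. [6]. Benomar and Perchet [7] recently used it to obtain an exact tradeoff in scheduling.

**Contribution.** We prove the main theorem of [1] (Theorem 3.4 and Remark 3.5, stated in full as Theorem A.7), including its degenerate cases. The three laborious parts of the original argument are replaced as follows.

| Purpose | Argument in [1] | Argument here |
|---|---|---|
| Bounding rival policies | Necessary and sufficient conditions for robustness (A.2–A.4) | Test the rival on the reflected return |
| Exact consistency value | Convexity, Slater's condition and KKT (A.5) | The equality case of the same test |
| Consistency lower bound | Induction with a specially built feasible portfolio (A.7) | Sort, then compare with buy-and-hold |

The whole proof is Appendices A.1 and A.2. Independently, Appendix A.3 proves the impossibility theorem [1, Theorem 4.2] from two explicit return sequences, with no auxiliary optimization problem. No result from the literature is assumed.

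## 2 Preliminary

**Why AM-GM?** For $\mathbf v\in\mathbb R^m_{\ge0}$, write $g(\mathbf v)=(\prod_j v_j)^{1/m}$. Applied to the numbers $b_jz_j\ge 0$, the AM-GM inequality reads

$$\mathbf b\cdot\mathbf z\ \ge\ m\,g(\mathbf b)\,g(\mathbf z),\tag{1}$$

with equality exactly when all $b_jz_j$ coincide. The inequality will give robustness, and its equality case will give optimality.

**Portfolio basics.** Fix $m\ge2$ assets and $n\ge1$ periods. A portfolio is a point of the simplex $\Delta^{m-1}$, and $\mathbf u=\mathbf 1/m$ is the uniform one. Returns $\mathbf x(i)$ and predictions $\mathbf y(i)$ are arbitrary vectors in $\mathbb R^m_{>0}$. An online policy $A$ chooses $\mathbf b(i)$ as a function of $\mathbf x(1),\dots,\mathbf x(i-1)$ and $\mathbf y(1),\dots,\mathbf y(i)$. Its wealth and the two benchmarks are

$$S_i^A=\prod_{t\le i}\mathbf b(t)\cdot\mathbf x(t),\qquad S_i^{\rm GM}=\prod_{t\le i}g(\mathbf x(t)),\qquad S_n^{\rm OPT}=\prod_{t\le n}\max_jx_j(t),$$

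where empty products equal 1.

**Definition 2.1 (Robustness).** $A$ is *GM-robust* if $S_n^A\ge S_n^{\rm GM}$ for all returns and all predictions.

**Definition 2.2 (Consistency).** Predictions are *consistent* if $\mathbf y(i)=\alpha_i\mathbf x(i)+\beta_i\mathbf 1$ in each period, with $\alpha_i>0$ and $\beta_i\in\mathbb R$. We write $C_A(\mathbf x^n)$ for the infimum of $S_n^A$ over consistent predictions.

**Definition 2.3 (Maximal optimality).** A GM-robust policy $A$ is *maximal-optimal* if $C_A(\mathbf x^n)\ge C_{A'}(\mathbf x^n)$ for every GM-robust $A'$ and every $\mathbf x^n$.

## 3 Optimal robustness-consistency tradeoff

We start with a single period. For $\sigma\in(0,1]$, the greedy policy chooses from

$$\mathcal B(\sigma)=\{\mathbf b\in\Delta^{m-1}: m\,g(\mathbf b)\ge\sigma\},$$

a compact set containing $\mathbf u$. Call a portfolio *$\sigma$-safe* if $\mathbf b\cdot\mathbf z\ge\sigma g(\mathbf z)$ for all $\mathbf z\in\mathbb R^m_{>0}$. By (1), every member of $\mathcal B(\sigma)$ is $\sigma$-safe. We never need the converse.

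**Lemma 3.1 (Reflection; A.1).** *Let $\sigma\in(0,1]$ and $\mathbf x\in\mathbb R^m_{>0}$. The maximum $V(\sigma,\mathbf x)$ of $\mathbf b\cdot\mathbf x$ over all $\sigma$-safe portfolios is attained in $\mathcal B(\sigma)$. If $\sigma=1$ or $\mathbf x$ is constant, then $V(\sigma,\mathbf x)=\mathbf u\cdot\mathbf x$. Otherwise*

$$V(\sigma,\mathbf x)=\mu^*-\sigma\,g(\mu^*\mathbf 1-\mathbf x),$$

*where $\mu^*$ is the unique solution $\mu>\max_jx_j$ of*

$$\sigma\,g(\mu\mathbf 1-\mathbf x)\sum_{j=1}^m\frac1{\mu-x_j}=m.\tag{2}$$

The lemma bounds every safe portfolio directly, so it serves both to evaluate the greedy policy and to rule out its rivals.

**Algorithm 1** ($\mathrm{MOP}_{\mathrm{GM}}$, from [1]). In each period $i=1,\dots,n$:

1. Set $\sigma_i=S^{\rm GM}_{i-1}/S^{\rm MOP}_{i-1}$.
2. Play any maximizer $\hat{\mathbf b}(i)$ of $\mathbf b\cdot\mathbf y(i)$ over $\mathcal B(\sigma_i)$.

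**Theorem 3.2 (A.2).** *Algorithm 1 is well defined. Fix any return sequence, and define*

$$S_0^*=1,\qquad \sigma_i^*=S_{i-1}^{\rm GM}/S_{i-1}^*,\qquad S_i^*=S_{i-1}^*\,V(\sigma_i^*,\mathbf x(i)).\tag{3}$$

*Then every $\sigma_i^*$ lies in $(0,1]$, and the following hold.*

1. ***Robustness.*** *For all predictions and all $i\le n$, $S_i^{\rm MOP}\ge S_i^{\rm GM}$.*

2. ***Consistency.*** *Under consistent predictions, $\sigma_i=\sigma_i^*$ for all $i$, and*
$$S_n^{\rm MOP}=S_n^*=\prod_{i=1}^nV(\sigma_i^*,\mathbf x(i))\ \ge\ \frac1m\left[S_n^{\rm OPT}+(m-1)\left(\frac{(S_n^{\rm GM})^m}{S_n^{\rm OPT}}\right)^{\frac1{m-1}}\right]\ \ge\ \frac{S_n^{\rm OPT}}m.$$

3. ***Smoothness.*** *For all predictions, $S_n^{\rm MOP}=S_n^*\prod_{i=1}^n\eta_i$, where*
$$\eta_i:=\frac{\hat{\mathbf b}(i)\cdot\mathbf x(i)}{\max_{\mathbf b\in\mathcal B(\sigma_i^*)}\mathbf b\cdot\mathbf x(i)}\in(0,1].$$

4. ***Maximal optimality.*** *Every GM-robust policy $A$ satisfies $S_n^A\le S_n^*$, whatever predictions it receives. Hence $\mathrm{MOP}_{\mathrm{GM}}$ is maximal-optimal.*

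*Remark 3.3.* We reverse the order of [1] and prove part 4 before the lower bound in part 2. Once $S_n^*$ is known to dominate every robust policy, any such policy supplies a lower bound. Buy-and-hold on the sorted sequence is enough, because there the first asset wins every period.

## 4 Portfolio with transaction costs

We use the cost model of [1], with total rate $\kappa\in(0,\frac12]$. Write $\odot$ for the coordinatewise product. Before period $i\ge2$, the weights have drifted to the portfolio $\mathbf a(i)\propto\mathbf b(i-1)\odot\mathbf x(i-1)$. Trading to $\mathbf b(i)$ multiplies wealth by $\Phi(\mathbf a(i),\mathbf b(i))$, where

$$\Phi(\mathbf a,\mathbf b)=1-\tfrac\kappa2\|\mathbf a-\mathbf b\|_1\in[\tfrac12,1].$$

The first allocation is free. Robustness now refers to wealth after costs.

**Theorem 4.1 (Impossibility; A.3).** *Let $m\ge2$, $n\ge3$ and $\kappa\in(0,\frac12]$. For every GM-robust policy $A$, there are a return sequence and a GM-robust policy ignoring predictions that earns strictly more on that sequence than $A$ does with exact predictions. In particular, no policy is maximal-optimal.*

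A maximal policy could not trade early, since the market might stay flat. It would therefore make a profitable trade all at once, although two half-trades cost less. Like the proof in [1], this uses the specific form of $\Phi$.

## 5 Numerical illustration

Take $m=3$, $\mathbf x(1)=(1,2,4)$ and $\mathbf x(2)=(4,3,1)$. Then $S_1^*=7/3$ and $S_1^{\rm GM}=2$, so $\sigma_2^*=6/7$. Equation (2) gives $\mu^*=5$, and the reflection of $\mathbf x(2)$ is $(1,2,4)$.

Any $\frac67$-safe portfolio must gain at least $12/7$ on this reflection. It therefore gains at most $5-12/7=23/7$ on $\mathbf x(2)$. The portfolio $(4,2,1)/7$ meets both bounds, so $S_2^*=23/3$.

Buy-and-hold earns $14/3$ on the given sequence and $23/3$ on the sorted one. The lower bound in Theorem 3.2 is $(16+2\sqrt6)/3\approx6.97$.

## 6 Conclusion

The optimal tradeoff at the geometric mean follows from one inequality and two symmetries. Reflection turns the robustness floor into the consistency ceiling, and sorting turns buy-and-hold into a witness for the lower bound. The reflection bound itself makes no use of the form of $g$, so it may also help with the other robustness benchmarks that [1] leaves open.

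## A Technical Appendix

### A.1 Proof of Lemma 3.1

*Degenerate cases.* If $\mathbf x$ is constant, all portfolios gain $\mathbf u\cdot\mathbf x$. If $\mathbf b$ is $1$-safe, the function $\mathbf z\mapsto\mathbf b\cdot\mathbf z-g(\mathbf z)$ is nonnegative and vanishes at $\mathbf 1$. Its gradient vanishes there too, so $\mathbf b=\nabla g(\mathbf 1)=\mathbf u$. In both cases $\mathbf u\in\mathcal B(\sigma)$ attains the maximum.

*Generic case.* Let $\sigma<1$ and let $\mathbf x$ be nonconstant. For $\mu>\max_jx_j$, the reflection $\mathbf z=\mu\mathbf 1-\mathbf x$ is positive. Hence every $\sigma$-safe $\mathbf b$ satisfies

$$\mathbf b\cdot\mathbf x=\mu-\mathbf b\cdot\mathbf z\ \le\ \mu-\sigma g(\mathbf z).\tag{4}$$

Let $\mathbf b^\mu$ be the portfolio with weights proportional to $1/z_j$. It gives equality in (1):

$$m\,g(\mathbf b^\mu)\,g(\mathbf z)=\mathbf b^\mu\cdot\mathbf z=\frac{m}{\sum_j1/z_j}.\tag{5}$$

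As $\mu\to\infty$, we have $\mathbf b^\mu\to\mathbf u$, so $m\,g(\mathbf b^\mu)\to1$. As $\mu\downarrow\max_jx_j$, the weight of any non-best asset tends to $0$, so $m\,g(\mathbf b^\mu)\to0$. By continuity, $m\,g(\mathbf b^\mu)=\sigma$ for some $\mu$, and by (5) this condition is exactly (2). For such a $\mu$, the portfolio $\mathbf b^\mu$ lies in $\mathcal B(\sigma)$ and, by (5), attains equality in (4).

*Uniqueness.* If $\nu$ also solves (2), then $\mathbf b^\nu$ is also a maximizer. It therefore gives equality in (4), and hence in (1), for $\mathbf z=\mu\mathbf 1-\mathbf x$. So $(\mu-x_j)/(\nu-x_j)$ is independent of $j$, which forces $\mu=\nu$ because $\mathbf x$ is nonconstant. ∎

### A.2 Proof of Theorem 3.2

*Robustness.* We have $\sigma_1=1$. If $\sigma_i\le1$, then $\hat{\mathbf b}(i)$ exists and is $\sigma_i$-safe, so

$$S_i^{\rm MOP}\ge S_{i-1}^{\rm MOP}\,\sigma_i\,g(\mathbf x(i))=S_i^{\rm GM}.$$

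Thus $\sigma_{i+1}\le1$, and induction shows that the algorithm is well defined and satisfies part 1.

*Exact value.* Under consistent predictions, $\mathbf b\cdot\mathbf y(i)=\alpha_i\,\mathbf b\cdot\mathbf x(i)+\beta_i$ on the simplex. So $\hat{\mathbf b}(i)$ maximizes $\mathbf b\cdot\mathbf x(i)$ over $\mathcal B(\sigma_i)$, and by Lemma 3.1 it gains $V(\sigma_i,\mathbf x(i))$. The wealth therefore obeys (3), which gives $S_i^{\rm MOP}=S_i^*$ and $\sigma_i^*=\sigma_i\in(0,1]$.

*Maximal optimality.* Run a GM-robust policy $A$ with any predictions. Suppose $S_{i-1}^A\le S_{i-1}^*$, as holds for $i=1$, and let $\mathbf b$ be its portfolio in period $i$. Replace $\mathbf x(i)$ by an arbitrary $\mathbf z\in\mathbb R^m_{>0}$ and all later returns by $\mathbf 1$, keeping the predictions. The first $i$ decisions do not change, so robustness gives

$$S_{i-1}^*\,\mathbf b\cdot\mathbf z\ \ge\ S_{i-1}^A\,\mathbf b\cdot\mathbf z\ \ge\ S_{i-1}^{\rm GM}\,g(\mathbf z).$$

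Thus $\mathbf b$ is $\sigma_i^*$-safe, and Lemma 3.1 yields

$$\mathbf b\cdot\mathbf x(i)\le V(\sigma_i^*,\mathbf x(i)).\tag{6}$$

Hence $S_i^A\le S_i^*$, and induction proves part 4.

*Smoothness.* The denominator of $\eta_i$ is $V(\sigma_i^*,\mathbf x(i))$. Taking $A=\mathrm{MOP}_{\mathrm{GM}}$ in (6) gives $\eta_i\in(0,1]$, and multiplying over $i$ gives part 3.

*Lower bound.* Both $g$ and $V(\sigma,\cdot)$ are symmetric functions. By (3), permuting the coordinates of each $\mathbf x(i)$ separately changes none of $S_n^*$, $S_n^{\rm GM}$ and $S_n^{\rm OPT}$. We may therefore assume that each $\mathbf x(i)$ is sorted in decreasing order. Put $P_j=\prod_ix_j(i)$, so that $P_1=S_n^{\rm OPT}$ and $\prod_jP_j=(S_n^{\rm GM})^m$.

Uniform buy-and-hold earns $\frac1m\sum_jP_j$. It is GM-robust, because on any sequence it earns the arithmetic mean of the cumulative returns, while $S_n^{\rm GM}$ is their geometric mean. Part 4, followed by AM-GM on $P_2,\dots,P_m$, gives

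$$S_n^*\ \ge\ \frac1m\sum_{j=1}^mP_j\ \ge\ \frac1m\left[S_n^{\rm OPT}+(m-1)\left(\frac{(S_n^{\rm GM})^m}{S_n^{\rm OPT}}\right)^{\frac1{m-1}}\right]\ \ge\ \frac{S_n^{\rm OPT}}m.$$

This completes part 2. ∎

### A.3 Proof of Theorem 4.1

Suppose that a GM-robust policy $A$, given exact predictions, earns at least as much on every sequence as every GM-robust policy that ignores predictions. Let

$$\mathbf r=(2m,\tfrac1{2m},1,\dots,1),\qquad \mathbf r'=(\tfrac1{2m},2m,1,\dots,1),\qquad \rho=\mathbf u\cdot\mathbf r=\mathbf u\cdot\mathbf r'>2.$$

Consider the sequences $X^\circ=(\mathbf r,\mathbf 1,\mathbf 1,\dots,\mathbf 1)$ and $X=(\mathbf r,\mathbf 1,\mathbf r',\mathbf 1,\dots,\mathbf 1)$.

Periods with return $\mathbf 1$ cannot increase wealth. Padding as in A.2 therefore shows that the first portfolio of $A$ is $1$-safe, and so equals $\mathbf u$ by A.1. After the return $\mathbf r$, its wealth is $\rho$, its weights are $\mathbf q=\mathbf r/(m\rho)$, and the benchmark is $g(\mathbf r)=1$. By AM-GM,

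$$\rho\,\mathbf q\cdot\mathbf z=\mathbf u\cdot(\mathbf r\odot\mathbf z)\ge g(\mathbf z)\qquad\text{for all }\mathbf z\in\mathbb R^m_{>0}.\tag{7}$$

*Comparators.* Let $B_{\mathbf p,\mathbf b}$ start at $\mathbf u$. If $\mathbf x(1)=\mathbf r$, it trades to $\mathbf p$ in period 2. If also $\mathbf x(2)=\mathbf 1$, it trades to $\mathbf b$ in period 3. It makes no other trades. This policy is GM-robust provided that

$$\rho\,\Phi(\mathbf q,\mathbf p)\,\mathbf p\cdot\mathbf z\ge g(\mathbf z)\quad\text{and}\quad\rho\,\Phi(\mathbf q,\mathbf p)\,\Phi(\mathbf p,\mathbf b)\,\mathbf b\cdot\mathbf z\ge g(\mathbf z)\qquad\text{for all }\mathbf z\in\mathbb R^m_{>0}.\tag{8}$$

Indeed, if $\mathbf x(1)\ne\mathbf r$, it is uniform buy-and-hold. Otherwise, apply (8) with $\mathbf z$ equal to the coordinatewise product of the returns that follow its last trade.

*(i) $A$ does not trade in period 2.* On $X^\circ$, buy-and-hold earns $\rho$ and any trade loses wealth. So $A$ keeps $\mathbf q$ in period 2. It does the same on $X$, which it cannot yet distinguish from $X^\circ$. Let $\mathbf b$ be its period-3 portfolio on $X$, and put $d=1-\Phi(\mathbf q,\mathbf b)$. Then $A$ earns at most $\rho(1-d)\,\mathbf b\cdot\mathbf r'$ on $X$. Replacing the third return by $\mathbf z$ while keeping the predictions, robustness gives

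$$\rho(1-d)\,\mathbf b\cdot\mathbf z\ge g(\mathbf z)\qquad\text{for all }\mathbf z\in\mathbb R^m_{>0}.\tag{9}$$

*(ii) $A$ trades in period 3.* Since $\rho\,\Phi(\mathbf q,\mathbf u)>1$, the policy $B_{\mathbf q,\mathbf u}$ satisfies (8) by (7) and AM-GM. It earns $\rho^2\,\Phi(\mathbf q,\mathbf u)>1$ on $X$. If $\mathbf b=\mathbf q$, then $A$ would earn at most $\rho\,\mathbf q\cdot\mathbf r'=1$. Hence $d>0$.

*(iii) Two half-trades do better.* Put $\mathbf p=(\mathbf q+\mathbf b)/2$. Then $\Phi(\mathbf q,\mathbf p)=\Phi(\mathbf p,\mathbf b)=1-d/2$, and $(1-d/2)^2>1-d$. The second condition in (8) thus follows from (9). For the first, AM-GM together with (7) and (9) gives

$$\rho\left(1-\tfrac d2\right)\mathbf p\cdot\mathbf z\ \ge\ \sqrt{(\rho\,\mathbf q\cdot\mathbf z)\,\bigl(\rho(1-d)\,\mathbf b\cdot\mathbf z\bigr)}\ \ge\ g(\mathbf z).$$

So $B_{\mathbf p,\mathbf b}$ is GM-robust. On $X$ it earns $\rho(1-d/2)^2\,\mathbf b\cdot\mathbf r'$, strictly more than $A$, which is a contradiction. ∎
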